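# Parameter-free Zero-order LMO Methods with Optimal Dimension Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order (ZO) methods avoid backpropagation, but their standard guarantees lose a factor equal to the dimension $d$. Bystrov et al. recently proposed AdaNAGED, a parameter-free ZO method whose steps come from a linear minimization oracle (LMO). Its analysis needs a convex, smooth and Lipschitz objective and leaves a non-vanishing error. We give a parameter-free method that needs only $L$-smoothness in the chosen norm and a finite initial gap $\Delta$. It finds an $\varepsilon$-stationary point with $O(\kappa L\Delta/\varepsilon^2)$ function values, plus an additive logarithmic start-up cost. For every norm $\kappa=O(d)$, and for many norms $\kappa$ is polynomially smaller, with no sparsity or low-rank assumption. For example, $\kappa=O(\sqrt d\log d)$ for $\ell_1$, and $\kappa=O(n\log 2m)$ for the nuclear norm on $m\times n$ matrices with $m\le n$. We prove that our factor is optimal up to logarithms for every $\ell_p$ norm and every unitarily invariant matrix norm. It is optimal up to constants for each $\ell_p$ with $p>4/3$ and each Schatten norm with $p>1$.

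## 1 Introduction

Memory often limits the fine-tuning of large models, and forward passes need much less of it than backpropagation [2]. This motivates solving
$$\min_{x\in\mathbb R^d} f(x)$$
from values of $f$ alone. The basic tool is the finite difference
$$\frac{f(x+\tau u)-f(x)}{\tau}\approx\langle\nabla f(x),u\rangle,$$
which gives one linear measurement of the gradient.

A method built on such measurements must choose its stepsize and the radius $\tau$. Good values depend on unknown constants, and a parameter-free (PF) method has to work without them. The method must also choose a geometry. Minimizing a linear form over a norm ball gives sign steps for $\ell_\infty$, coordinate steps for $\ell_1$, Muon-type steps for the spectral norm, and rank-one steps for the nuclear norm.

Bystrov, Medyakov, Bylinkin and Beznosikov [1] combined these ingredients in AdaNAGED. The proof of their main theorem bounds a weighted average of smoothed gradient norms by a decaying term plus a residual proportional to the Lipschitz constant of $f$. As they note, the residual does not vanish. It is therefore natural to ask *how many function values a PF method needs to reach arbitrary accuracy in a given norm, and whether the norm can reduce the factor $d$*.

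## 2 Related Work and Contribution

### 2.1 Related Work

Throughout, $Q=L\Delta/\varepsilon^2$.

**Zeroth-order methods.** Random finite differences need $O(dQ)$ values in Euclidean geometry [3]. Estimating all $d$ partial derivatives gives the same bound in any norm. Xia and Yuan [4] proved a matching Euclidean lower bound for randomized algorithms when $d\gtrsim Q\log Q$. Dorn et al. [5] give lower bounds for convex problems, including general norms.

Known savings in $d$ rely on extra structure, such as sparse gradients [6, 7] or a small Hessian trace [2, 8]. Our classes allow dense gradients and, for $p\le2$, the Hessian $LI$.

**Parameter-free optimization.** Probabilistic direct search [9] and adaptive finite-difference schemes [10] attain $O(d\varepsilon^{-2})$ evaluations without knowing $L$. POEM [11] treats stochastic convex problems. Our stepsize rule is assembled from known parts: the three-point comparison of [12] and Nesterov's halving-and-doubling search [13].

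**LMO-based methods.** The norm-ball view of optimizers is developed in [14, 15]. The link between $\ell_1$ geometry and greedy coordinate descent is studied in [16].

**Combined approaches.** The closest work is [1]. ZO versions of Sign-SGD and Muon appear in [17]. Lang et al. [18] analyze a subspace version of Muon under an alignment assumption, and Chen and Ma [19] use power iteration for partial orthogonalization in a ZO optimizer.

We also borrow tools from other areas:

- $\ell_2$-sampling from linear sketches [20];
- adaptive sparse recovery [21];
- the randomized and noisy power methods [22, 23];
- an information bound for adaptive sensing [24];
- the use of Euclidean sections to transfer optimization lower bounds [25].

### 2.2 Contribution

- We remove the residual error, convexity, Lipschitz continuity and the need to know a lower bound on $f$ from the guarantee of [1], for every norm (Theorem 1). This uses a new algorithm.
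- We improve the $O(dQ)$ bound by *polynomial factors in the dimension* for all $\ell_p$ and Schatten norms with $p<2$. We also give an explicit factor for every unitarily invariant norm (Theorem 2). To our knowledge, these are the first bounds of this form that are sublinear in $d$ under smoothness in these norms alone.
- We prove that these factors are *optimal among all randomized algorithms*, up to constants or logarithms (Theorem 3). For $\ell_p$, the optimal exponent of $d$ is $\max\{1/2,\min\{1,2-2/p\}\}$.

## 3 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, with dual $\|\cdot\|_*$. Exponents $p,q$ satisfy $1/p+1/q=1$, and $\mathbf e_i$ is the $i$-th basis vector. Matrices are $m\times n$ with $m\le n$ and $d=mn$. We write $S_p$ for the Schatten norm and set
$$\mathcal D=\{1,2,4,\dots\}\cap[1,m],\qquad \lambda=|\mathcal D|=1+\lfloor\log_2m\rfloor .$$

**LMO.** We write $\operatorname{lmo}(e)$ for a minimizer of $\langle e,v\rangle$ over $\|v\|\le1$. When there are several, we specify which one is used.

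**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.

**Assumption 2.** $f(x^0)-\inf f\le\Delta$.

Both hold in the setting of [1]. There $f$ is bounded below and $L_2$-smooth in the Euclidean norm, so we may take $L=C_2^2L_2$, where $\|\cdot\|_2\le C_2\|\cdot\|$.

**Zero-order complexity.** As in the theory of [1], function values are exact. Consider randomized algorithms that, for every $f$ satisfying the assumptions, output $\hat x$ with $\|\nabla f(\hat x)\|_*\le\varepsilon$ with probability at least $2/3$. They may know $L,\Delta,\varepsilon$, and the output counts as one query. Let $N(Q)$ be the least query budget of such an algorithm. By rescaling, it depends on $L,\Delta,\varepsilon$ only through $Q$. The *optimal dimension factor* of the norm is
$$\kappa^\star=\sup_{Q\ge1}N(Q)/Q\ \ge 1 .$$

## 4 Main Results

**Motivation.** Let $g=\nabla f(x)$ and $\|v\|\le1$. A well-chosen step along $\pm v$ lowers $f$ by order $\langle g,v\rangle^2/L$. We should therefore maximize $\mathbb E\langle g,v\rangle^2$ per function value, which need not involve estimating all of $g$.

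Consider the $\ell_1$ norm. A uniformly random coordinate gains $\|g\|_2^2/d$. A coordinate drawn with probability proportional to $g_i^2$ gains $\|g\|_4^4/\|g\|_2^2$, and adaptive measurements can approximate such a draw cheaply. The product of the two gains is $\|g\|_4^4/d$. Hence one of them is at least $\|g\|_\infty^2/\sqrt d$, whatever $g$ is.

**Our estimators.** We separate the choice of direction from the choice of stepsize. A *measurement* of an unknown vector $g$ submits a vector $u$ and receives a number within $\delta$ of $\langle g,u\rangle$. The error may depend on the entire history.

**Definition.** Let $0<\eta\le\sqrt\beta\le1$. A *$(c,\beta,\eta)$-probe* is a randomized procedure that knows neither $g$ nor $\delta$, makes at most $c$ adaptive measurements in expectation, and returns $v$ with $\|v\|\le1$ such that
$$\mathbb E\langle g,v\rangle^2\ge\beta\|g\|_*^2\qquad\text{whenever }\delta\le\eta\|g\|_* .$$
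Its *price* is $\kappa=(c+4)/\beta$.

Each probe below returns $v=\operatorname{lmo}(e)$ for a vector $e$ that it constructs.

**Algorithm and theoretical analysis.**

> **Algorithm 1 (AdaProbe).** Input: $x^0$, a probe, and arbitrary $\xi,\tau^0>0$. Set $L^0=\xi$. For $t=0,1,\dots$:
>
> 1. Set $\tau^t=2^{-t}\tau^0$.
> 2. Run the probe to get $v$. Answer each measurement $u$ with $(f(x^t+hu)-f(x^t))/h$, where $h=\tau^t/\max\{1,\|u\|^2\}$.
> 3. Replace $v$ by $-v$ if $f(x^t-\tau^tv)<f(x^t+\tau^tv)$. Set $s=(f(x^t)-f(x^t+\tau^tv))/\tau^t$ and $\hat L=L^t/2$.
> 4. If $s\le0$, set $x^{t+1}=x^t$. Otherwise, double $\hat L$ zero or more times until $\gamma=\tau^t+s/\hat L$ satisfies $f(x^t+\gamma v)\le f(x^t)-\gamma s/2$, and set $x^{t+1}=x^t+\gamma v$.
> 5. Set $L^{t+1}=\hat L$.

The shift by $\tau^t$ in $\gamma$ ensures that an inaccurate slope cannot inflate the smoothness estimate.

**Lemma 1.** Suppose Assumption 1 holds. The test in Line 4 succeeds whenever $\hat L\ge L$. Consequently $L^t\le\max\{2^{-t}\xi,2L\}$.

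**Theorem 1.** Suppose Assumptions 1 and 2 hold, and run Algorithm 1 with a $(c,\beta,\eta)$-probe. Let $T\ge\max\{1,\log_2(\xi/L)\}$ be an integer, and let $\hat x$ be uniform on $x^T,\dots,x^{2T-1}$. Then
$$\mathbb E\|\nabla f(\hat x)\|_*^2\le\frac{8L\Delta}{\beta T}+\Big(\frac{L\tau^T}{\eta}\Big)^2 .$$
In particular, $\mathbb E\|\nabla f(\hat x)\|_*^2\le\varepsilon^2$ is reached after an expected number of evaluations at most
$$32\,\kappa\,\frac{L\Delta}{\varepsilon^2}+O\!\left((c+1)\Big(1+\Big|\log\frac L\xi\Big|+\log^+\frac{L\tau^0}{\eta\varepsilon}\Big)\right).$$

**Discussion.** The bound concerns the gradient of $f$ itself and tends to zero. The iterates use no knowledge of $L$, $\Delta$, $\varepsilon$ or $T$, and poor choices of $\xi,\tau^0$ affect only the additive term. The first inequality holds for any nonincreasing radii. Thus the slower schedule $\tau^t=\tau^0/(t+1)$ is also allowed, at an additive cost of $O((c+1)L\tau^0/(\eta\varepsilon))$.

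### 4.1 Results for different optimizers

**Sign-SGD and Muon.** For $\ell_p$ with $p\ge2$, let $e$ be a vector of random signs. For $S_p$ with $p\ge2$, let $e$ be the polar factor of a Gaussian matrix. For a general norm, draw $e$ from John's decomposition (Appendix C).

These probes make no measurements. AdaNAGED likewise chooses its direction, up to sign, independently of $f$. Such directions cannot give a price below order $d$.

**Proposition 1.** For every norm, a probe with $c=0$ has $\beta\le1/d$.

**Coordinate steps.** For $\ell_p$ with $p\le2$ we use the following probe, which does not depend on $p$. Let $\Lambda=\lceil\log_2d\rceil$.

> **Algorithm 2 (Bisection).**
>
> 1. Draw $\ell\in\{0,\dots,\Lambda\}$ with $\mathbb P(\ell\ge k)=W_k:=\frac12\max\{k^{-3},\Lambda^{-2}\}$ for $1\le k\le\Lambda$.
> 2. Draw a list of $2^\ell$ independent uniform indices $i_1,\dots,i_{2^\ell}\in\{1,\dots,d\}$.
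> 3. While more than one position remains, split the positions into equal halves. For each half $I$, measure $6\ell$ vectors $\sum_{k\in I}z_k\mathbf e_{i_k}$ with fresh independent $z_k\sim\mathcal N(0,1)$. Keep one half, with probability proportional to its sum of squared answers (uniformly if both sums vanish).
> 4. Return $\operatorname{lmo}(\mathbf e_i)=-\mathbf e_i$ for the surviving index $i$.

**Low-rank steps.** Each entry of a product of the gradient matrix with a vector is one measurement. This lets us run the power method.

> **Algorithm 3 (Power$(H,k)$).** Let $H_j=H^\top$ for even $j$ and $H_j=H$ for odd $j$.
>
> 1. Draw a uniformly random unit vector $z_0$ in the domain of $H^\top$.
> 2. For $j=0,\dots,k-1$, measure $H_jz_j$ entry by entry. Write the answer as $\rho_jz_{j+1}$, with $\rho_j\ge0$ and $\|z_{j+1}\|_2=1$.
> 3. For the $j$ maximizing $\rho_j$, return $z_j,z_{j+1}$, ordered as a left vector $u$ and a right vector $w$.

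For $S_p$ with $p\le2$, the probe runs Power on the gradient with $k=\min\{\lceil q/2\rceil,\lambda\}$. It returns $\operatorname{lmo}(uw^\top)=-uw^\top$.

For a general unitarily invariant norm, draw $r\in\mathcal D$ with probability proportional to $1/r$. Run Power with $k=\lambda$ a total of $r$ times. Each run uses the gradient compressed to the orthogonal complements of the left and right vectors already found. With $V=\sum_{i\le r}u_iw_i^\top$, return $\operatorname{lmo}(V)=-V/\|V\|$.

To state its price, let $\psi(k)$ be the dual norm of a rank-$k$ partial isometry, with the norm scaled so that $\psi(1)=1$. Define
$$b_k=\max_{r\in\mathcal D,\ r\le k}\frac{\psi(r)^2}{r},\qquad K=n\max_{k\in\mathcal D}\frac{\psi(k)^2}{b_k}\in[n,mn].$$

**Theorem 2.** The probes above have the prices in the middle column of the table. In every case $\log(1/\eta)=O(\log d)$, with a constant depending on $p$ in the third row.

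| Norm | Price $\kappa$ | Lower bound on $\kappa^\star$ |
|---|---|---|
| arbitrary | $4d$ | see Theorem 3 |
| $\ell_p$, $2\le p\le\infty$ | $4d$ | $\Omega(d)$ |
| $\ell_p$, $4/3<p<2$ | $O_p(d^{2-2/p})$ | $\Omega(d^{2-2/p})$ |
| $\ell_p$, $1\le p\le4/3$ | $O(\sqrt d\log d)$ | $\Omega(\sqrt d)$ |
| $S_p$, $2\le p\le\infty$ | $4mn$ | $\Omega(mn)$ |
| $S_p$, $1\le p<2$ | $O(\min\{q,\lambda\}\,nm^{2-2/p})$ | $\Omega(nm^{2-2/p})$ |
| unitarily invariant | $O(\lambda^4K)$ | $\Omega(K/\lambda)$ |

For example, if the dual norm is the sum of the $s$ largest singular values, then $\psi(k)=\min\{k,s\}$ and $K=\Theta(ns)$.

For every $\ell_p$ norm, Algorithm 1 uses $O(1)$ evaluations per iteration on average, and its perturbations can be regenerated from seeds as in [2]. The rank-one probe stores $O(m+n)$ numbers.

### 4.2 Lower bounds

Let $D$ be the largest integer for which some linear map $A:\mathbb R^D\to\mathbb R^d$ satisfies $\|y\|_2\le\|Ay\|_*\le2\|y\|_2$ for all $y$.

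**Theorem 3.**

(a) For every norm, $\kappa^\star=\Omega(D)$, and $\kappa^\star=O(\kappa)$ for the price $\kappa$ of any probe. The lower bounds in the table hold, even for convex objectives.

(b) There is an absolute constant $C_0$ such that $N(Q)=\Omega(DQ)$ whenever $Q\ge C_0$ and $D\ge C_0Q\log(2+Q)$. Moreover, $D$ is at least of the order shown in the last column, except possibly for $\ell_p$ with $p<4/3$, where $D=\Omega(d^{2-2/p})$.

Part (a) identifies the best factor in any bound of the form $\kappa L\Delta/\varepsilon^2$. Part (b), which builds on [4], shows that the full product is necessary in the stated range. For $\ell_p$ with $p<4/3$, the bound $\Omega(\sqrt d)$ is proved at constant $Q$, and we do not claim $N(Q)=\Omega(\sqrt d\,Q)$ for growing $Q$.

## 5 Conclusion

Parameter-free ZO methods can reach arbitrary accuracy in any norm, and adaptive measurements make many geometries polynomially cheaper than estimating a full gradient. The joint dependence on $d$ and $Q$ for $\ell_p$ with $p<4/3$ remains open. Our results concern exact function values. We have not treated minibatch noise or acceleration under convexity, and we report no experiments.

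## Appendix A. Notation and Useful Facts

**(F1)** Assumption 1 implies $|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\frac L2\|u\|^2$.

**(F2)** Let $z$ be uniform on the unit sphere of $\mathbb R^k$ and let $P\succeq0$. Then $\mathbb Ez^\top Pz=\operatorname{tr}P/k$ and
$$\mathbb E(z^\top Pz)^2=\frac{(\operatorname{tr}P)^2+2\operatorname{tr}P^2}{k(k+2)}\le3\Big(\frac{\operatorname{tr}P}{k}\Big)^2 .$$
The Paley–Zygmund inequality gives $\mathbb P(z^\top Pz\ge\operatorname{tr}P/(4k))\ge3/16$.

**(F3)** A unitarily invariant norm and its dual are mutually dual symmetric gauges of the singular values $\sigma_1\ge\sigma_2\ge\cdots$, and both are monotone in them [26]. By zeroing the other entries and averaging, $x_1+\dots+x_k$ is maximized over the gauge ball at a multiple of the indicator of $\{1,\dots,k\}$. Hence a rank-$k$ partial isometry has norm $k/\psi(k)$. Splitting the singular values into index blocks $[k,2k)$ gives
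$$\|G\|_*\le\sum_{k\in\mathcal D}\sigma_k(G)\psi(k).\tag{1}$$

**(F4) John's theorem** [27]. Suppose the Euclidean unit ball is the ellipsoid of least volume containing a symmetric convex body in $\mathbb R^d$. Then there are common boundary points $u_i$ and weights $\alpha_i>0$ with $\sum\alpha_iu_iu_i^\top=I$ and $\sum\alpha_i=d$.

**(F5) Dvoretzky–Milman theorem** [28]. Suppose $\|\cdot\|_*\le b\|\cdot\|_2$ on a Euclidean space with standard Gaussian vector $\Gamma$. Then there is a subspace of dimension $\Omega((\mathbb E\|\Gamma\|_*/b)^2)$ on which $a\|\cdot\|_2\le\|\cdot\|_*\le2a\|\cdot\|_2$ for some $a>0$.

**(F6) Xia and Yuan** [4, Theorem 2.3, with their $L_0^2=\Delta H$]. For the Euclidean norm on $\mathbb R^k$, there is an absolute constant $C$ such that $N(Q)=\Omega(kQ)$ whenever $Q\ge C$ and $k\ge CQ\log(2+Q)$.

**(F7)** A standard Gaussian $k\times n$ matrix $\Gamma$ with $k\le n$ satisfies $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt n$ and $\mathbb E\|\Gamma\|_F\ge\sqrt{2kn/\pi}$. Since $\|\Gamma\|_F^2\le\|\Gamma\|_{S_1}\|\Gamma\|_{\rm op}$, Cauchy–Schwarz gives $\mathbb E\|\Gamma\|_{S_1}\ge k\sqrt n/\pi$.

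## Appendix B. Proofs for Algorithm 1

**Proof of Lemma 1.** Let $\varphi(\alpha)=f(x^t+\alpha v)$. Its derivative is $L$-Lipschitz, so $\varphi(\alpha)-L\alpha^2/2$ is concave. The difference quotients of this concave function at $0$ are nonincreasing. Since $\gamma>\tau^t$,
$$\frac{\varphi(\gamma)-\varphi(0)}\gamma\le-s+\frac L2(\gamma-\tau^t)=-s+\frac{Ls}{2\hat L}.$$
This is at most $-s/2$ when $\hat L\ge L$. Thus only values $\hat L<L$ are doubled, and $L^{t+1}\le\max\{L^t/2,2L\}$. Induction completes the proof. ∎

**Proof of Theorem 1.** Let $\Delta^t=f(x^t)-f(x^{t+1})$, which is always nonnegative. Fix $t\ge T$, condition on the past, and put $g=\nabla f(x^t)$.

Lemma 1 gives $L^{t+1}\le2L$. With $s_+=\max\{s,0\}$, Line 4 therefore gives $\Delta^t\ge s_+^2/(4L)$. By (F1) and the choice of sign, $s\ge|\langle g,v\rangle|-L\tau^t/2$. Hence
$$\langle g,v\rangle^2\le2s_+^2+\tfrac12(L\tau^t)^2\le8L\Delta^t+\tfrac12(L\tau^t)^2 .$$

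By (F1), each measurement has error at most $Lh\|u\|^2/2\le\delta:=L\tau^t/2$. If $\delta\le\eta\|g\|_*$, the left side above has conditional mean at least $\beta\|g\|_*^2$. Otherwise $\|g\|_*<L\tau^t/(2\eta)$. Since $\eta^2\le\beta$, both cases give
$$\|g\|_*^2\le\frac{8L}\beta\,\mathbb E[\Delta^t\mid\text{past}]+\Big(\frac{L\tau^t}\eta\Big)^2 .$$
Take expectations, average over $T\le t<2T$, and use $\sum_t\Delta^t\le\Delta$. This proves the first claim.

Line 4 uses at most $2+\log_2(L^{t+1}/L^t)$ evaluations, after which $f(x^{t+1})$ is known. Lines 2 and 3 use at most $c+2$ evaluations in expectation. By telescoping and Lemma 1, the expected cost of $2T$ iterations is at most
$$1+2(c+4)T+\log_2^+(2L/\xi).\tag{2}$$
The second claim follows by taking
$$T=\Big\lceil\max\Big\{1,\ \frac{16Q}\beta,\ \log_2\frac\xi L,\ \log_2\frac{2L\tau^0}{\eta\varepsilon}\Big\}\Big\rceil .\qquad∎$$

## Appendix C. Proofs for the Probes

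This appendix proves Proposition 1 and Theorem 2. We may assume $g\ne0$. Decreasing $\eta$ preserves the probe property, so we can always enforce $\eta\le\sqrt\beta$.

### C.1 Probes without measurements

Choose linear coordinates in which (F4) applies to the unit ball. The unit ball then lies inside the Euclidean ball, so $\|g\|_*\le\|g\|_2$ and $\operatorname{lmo}(u_i)=-u_i$. Drawing $e=u_i$ with probability $\alpha_i/d$ gives
$$\mathbb E\langle g,v\rangle^2=\|g\|_2^2/d\ge\|g\|_*^2/d .$$

For $\ell_p$ with $p\ge2$, the probe returns $v=-d^{-1/p}e$. Then
$$\mathbb E\langle g,v\rangle^2=d^{-2/p}\|g\|_2^2\ge\|g\|_q^2/d .$$

For $S_p$ with $p\ge2$, it returns $v=-m^{-1/p}e$. The law of $e$ is invariant under left and right orthogonal maps, and $\|e\|_F^2=m$. Hence
$$\mathbb E\langle G,v\rangle^2=m^{-2/p}\|G\|_F^2/n\ge\|G\|_{S_q}^2/d .$$

In all three cases $c=0$, $\beta=1/d$ and $\kappa=4d$. ∎

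**Proof of Proposition 1.** Let $\Sigma=\mathbb Evv^\top$. Then $g^\top\Sigma g\ge\beta\|g\|_*^2$ for all $g$, so $\Sigma$ is invertible. For a fixed $y$ with $\|y\|\le1$, take $g=\Sigma^{-1}y$. Since $\|g\|_*\ge\langle g,y\rangle$, we get $y^\top\Sigma^{-1}y\ge\beta(y^\top\Sigma^{-1}y)^2$, so $y^\top\Sigma^{-1}y\le1/\beta$. Therefore $d=\mathbb Ev^\top\Sigma^{-1}v\le1/\beta$. ∎

### C.2 Algorithm 2

Put $\mu=\|g\|_2^2/d$ and $\eta=1/(24\Lambda d^{5/2})$. Since $q\ge2$, the condition $\delta\le\eta\|g\|_q$ implies $\delta\le\eta\|g\|_2$.

**Lemma 2.** Suppose $\delta\le\eta\|g\|_2$. Condition on $\ell\ge1$ and on the list. A position $k$ with $g_{i_k}^2\ge\mu$ survives with probability at least $g_{i_k}^2/(2\sum_jg_{i_j}^2)$.

*Proof.* Consider a split at which position $k$ is still present. Let $a^2$ and $b^2$ be the sums of $g_{i_j}^2$ over its half and over the other half. The list has fewer than $2d$ entries, so $a^2\ge\mu$ and $a^2+b^2\le2d^2\mu$.

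Let $B=6\ell$, and let $X,Y$ be the root mean squares of the error-free answers for the two halves. They are independent, with $X^2\sim a^2\chi_B^2/B$ and $Y^2\sim b^2\chi_B^2/B$. In particular, $\mathbb EX^{-2}=B/((B-2)a^2)\le2/a^2$. Jensen's inequality gives
$$\mathbb E\frac{X^2}{X^2+Y^2}\ge\frac1{1+\mathbb EY^2\,\mathbb EX^{-2}}\ge\Big(1-\frac2B\Big)\frac{a^2}{a^2+b^2}.$$

The observed root mean squares $\hat X,\hat Y$ are within $\delta$ of $X,Y$. Let $\theta,\hat\theta$ be the polar angles of $(X,Y)$ and $(\hat X,\hat Y)$. The errors change the selection probability by
$$|\cos^2\theta-\cos^2\hat\theta|\le|\sin(\theta-\hat\theta)|\le\sqrt2\,\delta/X .$$
If $\hat X=\hat Y=0$, then $X\le\delta$ and the final bound is trivial. The expected change is thus at most $2\delta/a$. Relative to $a^2/(a^2+b^2)$, this is at most
$$4\delta d^2/\sqrt\mu\le1/(6\Lambda)\le1/B .$$

So position $k$ survives the split with probability at least $(1-\frac1{2\ell})\frac{a^2}{a^2+b^2}$. Over the $\ell$ splits the ratios telescope, and $(1-\frac1{2\ell})^\ell\ge\frac12$. ∎

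**Cost.** The probe makes $12\ell^2$ measurements. Since
$$\mathbb E\ell^2=\sum_{k=1}^\Lambda(2k-1)W_k\le\frac{\pi^2}6+\frac12,$$
we may take $c=26$.

**Gain.** Let $Z=g_i^2/\mu$ for a uniform index $i$, so that $\mathbb EZ=1$ and $Z\le2^\Lambda$. The event $\ell=0$ has probability $1/2$ and gives gain $\mu$. For $\ell\ge1$, apply Lemma 2 and then Jensen's inequality over the other list entries:
$$\mathbb E[\langle g,v\rangle^2\mid\ell]\ge\frac\mu2\,\mathbb E\frac{2^\ell Z^2\mathbf 1_{Z\ge1}}{Z+2^\ell}\ge\frac\mu4\,\mathbb E\big[Z^2\mathbf 1_{1<Z\le2^\ell}\big].$$
Averaging over $\ell$ gives
$$\mathbb E\langle g,v\rangle^2\ge\frac\mu2+\frac\mu4\,\mathbb E\big[Z^2W_{\lceil\log_2Z\rceil}\mathbf 1_{Z>1}\big].\tag{3}$$

*Case $p\le4/3$, that is, $q\ge4$.* Use $W_k\ge1/(2\Lambda^2)$ and $\mathbb E[Z^2\mathbf 1_{Z>1}]\ge\mathbb EZ^2-1$ in (3), followed by the AM–GM inequality:
$$\mathbb E\langle g,v\rangle^2\ge\frac\mu8\Big(1+\frac{\mathbb EZ^2}{\Lambda^2}\Big)\ge\frac{\mu\sqrt{\mathbb EZ^2}}{4\Lambda}=\frac{\|g\|_4^2}{4\Lambda\sqrt d}\ge\frac{\|g\|_q^2}{4\Lambda\sqrt d}.$$
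Hence $\kappa\le120\Lambda\sqrt d$.

*Case $4/3<p\le2$, that is, $2\le q<4$.* Let
$$a_q=\inf_{z>1}\frac{z^{2-q/2}}{\lceil\log_2z\rceil^3}\in(0,1].$$
Use $W_k\ge k^{-3}/2$ in (3), and note that $\mathbb EZ^{q/2}\ge1$:
$$\mathbb E\langle g,v\rangle^2\ge\frac{a_q\mu}8\,\mathbb EZ^{q/2}\ge\frac{a_q\mu}8\big(\mathbb EZ^{q/2}\big)^{2/q}=\frac{a_q}{8}\,d^{-2/q}\|g\|_q^2 .$$
Hence $\kappa\le240\,d^{2-2/p}/a_q$. ∎

### C.3 Algorithm 3

**Lemma 3.** Let $H$ be $m'\times n'$ with $m'\le m$ and $n'\le n$, and put $\omega=(\operatorname{tr}[(HH^\top)^k]/m')^{1/(2k)}$. Power$(H,k)$ makes at most $kn$ measurements, and for every $\delta\ge0$,
$$\mathbb E\,u^\top Hw\ge\omega/22-2k\sqrt d\,\delta .$$

*Proof.* Put $\sigma=\|H\|_{\rm op}$, $\zeta=\delta\sqrt n$ and $\rho=\max_j\rho_j$. Note that $\sigma^k/\sqrt m\le\omega^k\le\sigma^k$. We have $\rho_jz_{j+1}=H_jz_j+\epsilon_j$ with $\|\epsilon_j\|_2\le\zeta$. Hence
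$$u^\top Hw\ge\rho-\zeta\qquad\text{and}\qquad\rho\le\sigma+\zeta .$$

If $\zeta\ge\sigma/(8k\sqrt m)$, then $\omega/22-2k\sqrt m\,\zeta\le-\zeta$, and the claim follows.

Otherwise $(\sigma+\zeta)^{k-1}\le2\sigma^{k-1}$. Unrolling the recursion gives
$$y:=H_{k-1}\cdots H_0z_0=\rho_0\cdots\rho_{k-1}z_k-\sum_{j=0}^{k-1}\rho_0\cdots\rho_{j-1}\,H_{k-1}\cdots H_{j+1}\epsilon_j .$$
Thus
$$\|y\|_2\le\rho^k+2k\zeta\sigma^{k-1}\le\rho^k+\omega^k/4 .$$
On the other hand, $\|y\|_2^2=z_0^\top(HH^\top)^kz_0$. By (F2), $\|y\|_2\ge\omega^k/2$ with probability at least $3/16$. On that event $\rho^k\ge\omega^k/4$, so $\rho\ge\omega/4$. Therefore $\mathbb E\rho\ge3\omega/64\ge\omega/22$. ∎

For $k=\lambda$ we have $\omega\ge m^{-1/(2\lambda)}\sigma\ge\sigma/\sqrt2$, and therefore
$$\mathbb E\,u^\top Hw\ge\|H\|_{\rm op}/32-2\lambda\sqrt d\,\delta .\tag{4}$$
Below, $G$ is the gradient, $\eta=1/(256\lambda^2m\sqrt d)$, and $\delta\le\eta\|G\|_*$.

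**Schatten norms.** If $k=\lceil q/2\rceil$, the power-mean inequality gives $\omega\ge m^{-1/q}\|G\|_{S_q}$. If $k=\lambda$, use (4) with $\|G\|_{\rm op}\ge m^{-1/q}\|G\|_{S_q}$. In either case the error term is at most $\|G\|_{S_q}/(128m)$, so
$$\mathbb E\,u^\top Gw\ge m^{-1/q}\|G\|_{S_q}/64 .$$
By Jensen's inequality we may take $\beta=2^{-12}m^{-2/q}$ and $c=kn$. Hence $\kappa=O(knm^{2-2/p})$.

**Unitarily invariant norms.** Rank $r$ is drawn with probability between $1/(2r)$ and $1/r$, and it costs at most $r\lambda n$ measurements. So we may take $c=\lambda^2n$.

Write $\sigma_j=\sigma_j(G)$, with $\sigma_j=0$ for $j>m$. The two projections in run $i$ change $G$ by a matrix of rank at most $2(i-1)$. The compressed matrix therefore has operator norm at least $\sigma_{2i-1}$. Apply (4) to each run, conditionally on the earlier runs. At least $r/2$ indices $i$ satisfy $2i-1\le r$, so
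$$\mathbb E[\langle G,V\rangle\mid r]\ge r\big(\sigma_r/64-2\lambda\sqrt d\,\delta\big).$$

By (1), some $k\in\mathcal D$ has $\sigma_k\psi(k)\ge\|G\|_*/\lambda$. Since $\psi(k)\le m$, the choice of $\eta$ gives $2\lambda\sqrt d\,\delta\le\sigma_k/128$. Let $r\le k$ attain the maximum defining $b_k$. Using $\|V\|=r/\psi(r)$ and $\sigma_r\ge\sigma_k$, we get
$$\mathbb E[|\langle G,v\rangle|\mid r]\ge\psi(r)\sigma_k/128 .$$
Consequently,
$$\mathbb E\langle G,v\rangle^2\ge\frac{\psi(r)^2\sigma_k^2}{2^{15}r}=\frac{b_k\sigma_k^2}{2^{15}}\ge\frac{n\,\|G\|_*^2}{2^{15}\lambda^2K}.$$
Hence $\kappa=O(\lambda^4K)$. This completes the proof of Theorem 2. ∎

## Appendix D. Proof of Theorem 3

**Step 1: $\kappa^\star=O(\kappa)$.** Apply Theorem 1 with $\xi=L$, $\tau^0=\eta\varepsilon/(4L)$ and $T=\lceil96Q/\beta\rceil$. Then $\mathbb E\|\nabla f(\hat x)\|_*^2\le\varepsilon^2/6$. Abort the run if its cost would exceed six times the bound (2). Two applications of Markov's inequality give success probability at least $2/3$. The budget is $O(\kappa Q)$ for $Q\ge1$.

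**Step 2: reduction to Euclidean space.** Take $x^0=0$, and let $A$ be as in the definition of $D$. By duality, $\|A^\top x\|_2\le2\|x\|$.

Let $F$ be $L$-smooth on Euclidean $\mathbb R^D$, and set $f(x)=F(A^\top x)$. Then $\nabla f(x)=A\nabla F(A^\top x)$. Hence $f$ is $4L$-smooth in $\|\cdot\|$, its initial gap is at most that of $F$, and
$$\|\nabla f(x)\|_*\ge\|\nabla F(A^\top x)\|_2 .$$
Each query to $f$ is one query to $F$. Thus $N(4Q)$ is at least the Euclidean complexity at $Q$ in dimension $D$. Together with (F6), this proves the first claim of (b).

For (a), use the standard random quadratic $F(y)=\frac12\|y\|_2^2-\langle w,y\rangle$ with $w\sim\mathcal N(0,I/D)$. A query reveals only one linear measurement of $w$. Suppose there are at most $D/2$ queries, including the output $\hat y$. Given the transcript, the component of $w$ orthogonal to the queries is a centered Gaussian with variance $1/D$ in each of at least $D/2$ directions.

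With probability tending to $1$ as $D\to\infty$, we therefore have both $\|\nabla F(\hat y)\|_2=\|\hat y-w\|_2>1/2$ and $F(0)-\inf F=\|w\|_2^2/2\le1$. This rules out success probability $2/3$ on every admissible instance. Thus $N(16)>D/2$ for large $D$. Since $\kappa^\star\ge1$, we get $\kappa^\star=\Omega(D)$ for all $D$, using convex instances.

**Step 3: estimates of $D$.** We apply (F5) to the dual norm.

For $\ell_q$, we have $\mathbb E\|\Gamma\|_q\ge\sqrt{2/\pi}\,d^{1/q}$ and $b=d^{\max\{0,1/q-1/2\}}$. Hence $D=\Omega(d^{\min\{1,2/q\}})$.

For $S_q$, (F7) gives $\mathbb E\|\Gamma\|_{S_q}\ge m^{1/q}\sqrt n/\pi$, and $b=m^{\max\{0,1/q-1/2\}}$. Hence $D=\Omega(nm^{\min\{1,2/q\}})$.

For a unitarily invariant norm, let $k$ attain the maximum defining $K$. Restrict to matrices supported on the first $k$ rows. Since $\sum_{r\in\mathcal D}r\sigma_r^2\le2\|G\|_F^2$, inequality (1) and Cauchy–Schwarz give
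$$\|G\|_*\le\sqrt{b_k}\sum_{r\in\mathcal D,\,r\le k}\sqrt r\,\sigma_r\le\sqrt{2\lambda b_k}\,\|G\|_F .$$
Pairing $\Gamma$ with its polar factor and using (F3) and (F7) gives
$$\mathbb E\|\Gamma\|_*\ge\frac{\psi(k)}k\,\mathbb E\|\Gamma\|_{S_1}\ge\frac{\psi(k)\sqrt n}\pi .$$
Hence $D=\Omega(K/\lambda)$. This proves (b) and every lower bound in the table except $\Omega(\sqrt d)$.

**Step 4: $\ell_p$ with $p\le4/3$.** We hide one large partial derivative in a dense linear term. Let $J$ be a uniform index and let $w\sim\mathcal N(0,I_d)$ be independent of it. Set
$$\nu=d^{-1/4},\qquad a=\mathbf e_J+\nu w,\qquad R(x)=\sqrt{1+\|x\|_2^2},$$
and define
$$f(x)=\chi\big(\langle a,x\rangle+R(x)\big),\qquad \chi(s)=\begin{cases}-1/2,&s\le-1,\\ s+s^2/2,&-1\le s\le0,\\ s,&s\ge0.\end{cases}$$
The function $\chi$ is convex and nondecreasing, so $f$ is convex. Also $f(0)-\inf f\le3/2$.

*Smoothness.* Since $\mathbb E\|\nu w\|_4^4=3$ and $q\ge4$, Markov's inequality gives $\|a\|_q\le4$ with probability at least $26/27$. On this event, the inner function has gradient of $\ell_q$ norm at most $5$. Its gradient is $1$-Lipschitz from $\ell_p$ to $\ell_q$, because $\nabla R$ is $1$-Lipschitz in $\ell_2$. Finally, $\chi'$ is $1$-Lipschitz with values in $[0,1]$. So Assumption 1 holds with $L=5^2+1=26$.

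*Information.* Consider an algorithm with budget $N\le\sqrt d/100$, and fix its internal randomness. Give it $\langle a,x\rangle$ at each query, which determines $f(x)$. By Gram–Schmidt and padding, we may assume that it adaptively chooses orthonormal vectors $u_1,\dots,u_N$, observes $y_i=\langle a,u_i\rangle$, and outputs $\hat x$ in their span.

Let $\mathbb P$ be the law of $(J,y)$. Given $J$ and the earlier answers, $y_i\sim\mathcal N((u_i)_J,\nu^2)$. Let $\mathbb P_0$ be the law under which $J$ is uniform and independent of $y\sim\mathcal N(0,\nu^2I_N)$. As in [24], the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\sum_{i=1}^N\frac{\mathbb E_0(u_i)_J^2}{2\nu^2}=\frac N{2d\nu^2}\le\frac1{200}.$$
By Pinsker's inequality, the total variation distance is at most $1/20$.

Under $\mathbb P_0$, the event $\|y\|_2>1$ has probability at most $N\nu^2\le1/100$. The event $|\hat x_J|>\|\hat x\|_2/4$ has probability at most $16/d$. In the true experiment, $\nu|w_J|>1/4$ has probability at most $16/\sqrt d$. Hence, for large $d$, the following hold simultaneously in the true experiment with probability at least $4/5$:
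$$\|a\|_q\le4,\qquad\|y\|_2\le1,\qquad|\hat x_J|\le\|\hat x\|_2/4,\qquad\nu|w_J|\le1/4 .$$

*Failure of the output.* On this event, $|\langle a,\hat x\rangle|\le\|y\|_2\|\hat x\|_2<R(\hat x)$. The argument of $\chi$ is then positive, so
$$\|\nabla f(\hat x)\|_q\ge\partial_Jf(\hat x)=1+\nu w_J+\frac{\hat x_J}{R(\hat x)}\ge\frac12 .$$
With $\varepsilon=2/5$, the instance is thus admissible and the algorithm fails, with probability at least $4/5$. Here $Q=26\cdot\frac32\cdot\frac{25}4<244$. Therefore $N(244)>\sqrt d/100$ for large $d$, and $\kappa^\star=\Omega(\sqrt d)$. ∎

## References

1. D. Bystrov, D. Medyakov, D. Bylinkin, A. Beznosikov. Zero-order parameter-free optimization for LMO-based methods: novel approach for efficient fine-tuning. arXiv:2606.14970, 2026.
2. S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
3. Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.
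4. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
5. Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
6. Y. Wang, S. Du, S. Balakrishnan, A. Singh. Stochastic zeroth-order optimization in high dimensions. AISTATS, 2018.
7. R. Qiu, H. Tong. Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization. ICML, 2024.
8. Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.
9. S. Gratton, C. Royer, L. Vicente, Z. Zhang. Direct search based on probabilistic descent. SIAM J. Optim., 2015.
10. M. Lapucci, M. Sciandrone, E. Trasatti. A derivative-free proximal gradient method with adaptive finite-difference control. arXiv:2612.05823, 2026.
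11. K. Ren, L. Luo. A parameter-free and near-optimal zeroth-order algorithm for stochastic convex optimization. arXiv:2502.05600, 2025.
12. E. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. SIAM J. Optim., 2020.
13. Y. Nesterov. Gradient methods for minimizing composite functions. Math. Program., 2013.
14. J. Bernstein, L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325, 2024.
15. T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
16. J. Nutini et al. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. ICML, 2015.
17. E. Petrov et al. Leveraging coordinate momentum in SignSGD and Muon: memory-optimized zero-order. arXiv:2506.04430, 2025.
18. Y. Lang et al. Powering up zeroth-order training via subspace gradient orthogonalization. arXiv:2602.17155, 2026.
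19. J. Chen, Z. Ma. Accelerating zeroth-order spectral optimization with partial orthogonalization from power iteration. arXiv:2605.09034, 2026.
20. M. Monemizadeh, D. Woodruff. 1-pass relative-error $L_p$-sampling with applications. SODA, 2010.
21. P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. FOCS, 2011.
22. J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl., 1992.
23. M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.
24. E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.
25. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
26. R. Bhatia. *Matrix Analysis*. Springer, 1997.
27. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
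28. T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.
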